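# Optimal convergence rate of error variance estimation for functional data with arbitrary numbers of observations per curve

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Whether functional data are dense, sparse or mixed, the variance of the measurement error has to be separated from the variation of the curves. We determine the minimax rate for this problem, up to constant factors, for every number of curves, all numbers $m_i\ge2$ of observations per curve, and every Hölder–Zygmund smoothness $\beta>0$. The observation times are i.i.d. with an unknown density between known positive bounds, the errors are i.i.d., and the curves and errors have bounded fourth moments. If the curves are smooth in mean square, one weighted average of squared differences is optimal. If they are smooth in fourth mean, denser curves can calibrate the bias of sparser ones, and in unbalanced designs the rate can improve by a power of the sample size. No nonnegative quadratic estimator attains this improvement. For the second class we also give a necessary and sufficient condition on the $m_i$ for estimation to be asymptotically as accurate as if the errors were observed.

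## 1. Introduction

Suppose that $n$ random curves are measured with error, the $i$th of them at $m_i$ random times. Functional principal component analysis (FPCA) of such data requires the mean, the covariance with its eigenvalues and eigenfunctions, and the error variance $\sigma^2$. The last quantity enters the predicted scores of Yao, Müller, and Wang (2005) and the order selection criteria of Li, Wang, and Carroll (2013). It also decides how much of the observed variation belongs to the curves.

The $m_i$ often differ widely within one study, and the usual response is to weigh the subjects. Yao et al. (2005) used equal weights for observations (OBS), and Li and Hsing (2010) used equal weights for subjects (SUBJ). Zhang and Wang (2016, 2018) studied and optimised general weights. Minimax rates are known for the mean (Cai & Yuan, 2011) and, when the $m_i$ are comparable, for eigenfunctions (Hall, Müller, & Wang, 2006; Yan & Yao, 2026).

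Less is known about $\sigma^2$. Yan, Pu, Zhou, and Xun (2019) extended the almost sure bound of Li and Hsing (2010) to general weights, and drew attention to samples that mix dense and sparse curves. For $m_i=m$ and a twice differentiable covariance, their bound is at best $n^{-1/2}+(nm)^{-2/5}$, apart from logarithms. Lin and Wang (2022) used close pairs of observations and obtained $n^{-1/2}+(nm^2)^{-2/5}$. For a single regression function of smoothness $\beta$, Shen, Gao, Witten, and Han (2020) proved that the minimax rate is $m^{-1/2}+m^{-4\beta/(4\beta+1)}$. We know of no matching bounds for samples of curves with arbitrary $m_i$.

We provide such bounds, and find that the answer depends on the sense in which the curves are smooth. Under mean-square smoothness, a single weighing scheme is optimal, although it is neither OBS nor SUBJ. Under smoothness in fourth mean, which covers smooth Gaussian processes, one can do better. For example, two groups of curves that each permit the rate $n^{-2/5}$ can together permit $n^{-11/25}$. For the second class we also characterise the designs in which the unknown curves cost nothing to first order.

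Section 2 describes the model and two estimators. Section 3 states the results, Section 4 evaluates them for particular designs, and Section 5 discusses their scope. The regularity conditions and proofs are in the Appendix.

## 2. Model and methodology

Let $X$ be a process on $[0,1]$ with mean $\mu$ and covariance $\gamma$. We observe $(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i .$$
The $X_i$ are copies of $X$. The times have an unknown density $f$ with $f_-\le f\le f_+$, and the errors have mean zero and variance $\sigma^2$. All these variables are independent. The numbers $m_i\ge2$ are non-random and otherwise arbitrary.

Write $\|Z\|_p=(E|Z|^p)^{1/p}$. Fix an integer $r\ge0$, a smoothness $0<\beta<r+1$ and a constant $L>0$. We call $X$ *smooth in $p$th mean* if, for every interval $I\subset[0,1]$, some random polynomial $X_I$ of degree at most $r$ satisfies
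$$\sup_{t\in I}\|X(t)-X_I(t)\|_p\le L|I|^\beta. \tag{1}$$
For $p=2,4$, let $\mathcal P_p$ be the class of models satisfying (1) and conditions (C1)–(C3) of the Appendix. Thus $\mathcal P_4\subset\mathcal P_2$.

The customary assumption that $\mu$ and $\gamma$ have bounded second derivatives gives (1) with $\beta=1$ and $p=2$. It gives (1) with $p=4$ as well if the increments of $X$ have bounded kurtosis, in particular if $X$ is Gaussian.

Throughout, $N=\sum_i m_i$, $M=\sum_i m_i^2$ and $h_l=2^{-l}$.

### 2.1. Local squared differences

We first reserve some observation times to learn the design. List the observations curve by curve, beginning with the curves that have $m_i=2$, and put every $q$th time in a pilot sample. Here $q\ge4$, and $q=4$ except in Theorem 3.5. Let $m_i'$ be the number of observations left on curve $i$, and let $\mathcal I=\{i:m_i'\ge2\}$.

At level $l\ge0$, divide $[0,1]$ into cells of length $h_l$. For a cell $I$, let $\psi_I$ be the vector of orthonormal Legendre polynomials on $I$ of degrees $0,\dots,2r$, set to zero outside $I$. Average $\psi_I(T)\psi_I(T)^\top$ over the pilot times and clip the eigenvalues to $[f_-,f_+]$. Call the result $\widehat G_I$, taking the identity if the pilot sample is empty. Put
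$$\widehat K_l(s,t)=\sum_I\psi_I(s)^\top\widehat G_I^{-1}\psi_I(t).$$
For $i\in\mathcal I$, summing over the remaining observations, define
$$D_{il}=\frac1{m_i'(m_i'-1)}\sum_{j\ne j'}\frac{(Y_{ij}-Y_{ij'})^2}{2}\widehat K_l(T_{ij},T_{ij'}),\qquad F_{il}=\frac1{m_i'(m_i'-1)}\sum_{j\ne j'}\widehat K_l(T_{ij},T_{ij'}).$$
Each linear functional $\mathcal L$ of arrays $x=(x_{il})$ gives an estimator
$$\widehat\sigma^2=\mathcal L(D)/\mathcal L(F)\quad\text{if }\mathcal L(F)\ge f_-/(2f_+),\qquad \widehat\sigma^2=0\quad\text{otherwise}. \tag{2}$$
Averages over close pairs were used by Müller, Schick, and Wefelmeyer (2003), Shen et al. (2020) and Lin and Wang (2022). U-statistics with projection kernels come from the estimation of quadratic functionals (Laurent, 1996; Robins, Li, Tchetgen, & van der Vaart, 2008).

### 2.2. Weighing and calibration

The *weighted estimator* $\widehat\sigma_W^2$ uses one level $l$ and
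$$\mathcal L(x)=\sum_{i\in\mathcal I}\omega_ix_{il},\qquad \omega_i\propto\min(m_i,m_i^2h_l),\qquad\sum_i\omega_i=1 .$$
A sparse curve counts in proportion to its pairs, and a dense curve in proportion to its observations.

The *calibrated estimator* $\widehat\sigma_C^2$ uses many levels. Let $l_i$ be the largest $l$ with $m_i^2h_l^{4\beta+1}\ge1$, and let $J$ be the largest $l$ with $Mh_l^{4\beta+1}\ge1$. Then $0\le l_i\le J$. Set
$$a_i=\min\{m_i,\ m_i^{8\beta/(4\beta+1)}\},\qquad b_{il}=\min\{m_i^2h_l,\ h_l^{-4\beta}\}.$$
The number $a_i$ is the precision with which curve $i$ alone estimates $\sigma^2$, and it equals $m_i$ when $\beta\ge1/4$. The number $b_{il}$ is the precision with which this curve estimates the change in bias between levels $l-1$ and $l$. It can be much larger than $a_i$, because the squared errors cancel to first order in $D_{il}-D_{i,l-1}$.

Given a starting level $k$, take weights $\omega_i\propto a_i1\{l_i\ge k\}$ and $\nu_{il}\propto b_{il}$, each summing to one over $i\in\mathcal I$. Put $W_l=\sum_{i:l_i<l}\omega_i$ and
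$$\mathcal L(x)=\sum_{i\in\mathcal I}\omega_ix_{il_i}+\sum_{l=k+1}^{J}W_l\sum_{i\in\mathcal I}\nu_{il}(x_{il}-x_{i,l-1}). \tag{3}$$
In the first sum, each curve works at its own resolution. The second sum removes the remaining bias level by level, using the curves that measure each increment best. Similar telescoping is used in multilevel Monte Carlo (Giles, 2008).

## 3. Main results about convergence rates

Define
$$H_l=\sum_{i=1}^n\min(m_i,m_i^2h_l),\qquad A_k=\sum_{i:l_i\ge k}a_i,\qquad B_l=h_l^{-4\beta}+\sum_{i=1}^nb_{il},\qquad S_k=\sum_{l>k}\frac1{B_l}.$$
With $1/0=\infty$, the two rates are
$$R_2=\min_{l\ge0}\Big(h_l^{4\beta}+\frac1{H_l}\Big),\qquad R_4=\min_{0\le k\le J}\Big(\frac1{A_k}+S_k\Big). \tag{4}$$
The estimators use the minimising $l$ and $k$. Infima below are over all estimators $\check\sigma^2$. The positive constants $c$ and $C$ depend only on $\beta,r,L,f_-,f_+$.

**Theorem 3.1:** *For all $n\ge1$ and $m_1,\dots,m_n\ge2$,*
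$$\inf_{\check\sigma^2}\sup_{\mathcal P_2}E|\check\sigma^2-\sigma^2|\ge cR_2^{1/2},\qquad \sup_{\mathcal P_2}E|\widehat\sigma_W^2-\sigma^2|\le CR_2^{1/2}.$$
*For $\beta=1$, both bounds remain true if the second derivatives of $f$, $\mu$ and $\gamma$ are also required to be bounded by $L$.*

The last assertion covers the smoothness conditions of Yan et al. (2019), with bounded fourth moments in place of their higher moment conditions. The next theorem is our main result.

**Theorem 3.2:** *For all $n\ge1$ and $m_1,\dots,m_n\ge2$,*
$$\inf_{\check\sigma^2}\sup_{\mathcal P_4}E|\check\sigma^2-\sigma^2|\ge cR_4^{1/2},\qquad \sup_{\mathcal P_4}E(\widehat\sigma_C^2-\sigma^2)^2\le CR_4 .$$
*In particular, the minimax mean squared error over $\mathcal P_4$ is of exact order $R_4$.*

The two rates agree in balanced designs.

**Corollary 3.3:** *For every design, $c\{N^{-1}+M^{-4\beta/(4\beta+1)}\}\le R_4\le CR_2$. If $m\le m_i\le2m$ for all $i$, then*
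$$R_2\asymp R_4\asymp(nm)^{-1}+(nm^2)^{-4\beta/(4\beta+1)}.$$

In unbalanced designs $R_4$ can be polynomially smaller than $R_2$. Many familiar estimators are nonnegative quadratic forms, including nonnegatively weighted squared differences (Rice, 1984) and residual sums of squares of linear smoothers (Hall & Marron, 1990). These cannot attain the improvement. Let $\mathbf Y$ be the vector of all responses.

**Theorem 3.4:** *Let $Q$ be any positive semidefinite $N\times N$ matrix depending only on the observation times. Some model in $\mathcal P_4$ with Gaussian curves and errors has $E(\mathbf Y^\top Q\mathbf Y-\sigma^2)^2\ge cR_2$.*

We next compare with the oracle $\widetilde\sigma^2=N^{-1}\sum_{i,j}\varepsilon_{ij}^2$.

**Theorem 3.5:** *Consider any sequence of designs with $N\to\infty$. There are estimators satisfying $N\sup_{\mathcal P_4}E(\check\sigma^2-\widetilde\sigma^2)^2\to0$ if and only if*
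$$\Delta:=\min_{0\le k\le J}\Big(\frac1N\sum_{i:l_i<k}m_i+NS_k\Big)\longrightarrow0. \tag{5}$$
*Under (5) one may take $\widehat\sigma_C^2$, with $k$ the minimiser in (5) and $q\to\infty$ sufficiently slowly. For each fixed model in $\mathcal P_4$, $\sqrt N(\widehat\sigma_C^2-\sigma^2)$ is then asymptotically normal with mean zero and variance $\operatorname{var}(\varepsilon^2)$.*

Two further consequences concern unknown smoothness and the sum of the eigenvalues $\lambda_j$ of $\gamma$. This sum is the denominator of the fraction of explained variance in FPCA.

**Corollary 3.6:**

*(a) Fix $\beta_0\in(0,r+1)$, and let $N\ge3$ and $x>0$. There is an estimator not depending on $\beta$ such that, for every $\beta\in[\beta_0,r+1)$,*
$$\sup_{\mathcal P_4}P\big(|\check\sigma^2-\sigma^2|>CxR_4^{1/2}\big)\le Cx^{-2}\log N,$$
*where $C$ depends on $\beta_0$ instead of $\beta$.*

*(b) Over the models in $\mathcal P_4$ with $\mu=0$ and $f=1$, the minimax mean squared error for $\sum_j\lambda_j$ is of order $n^{-1}+R_4$.*

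## 4. Examples

We evaluate (4) and (5) for three designs with $\beta=1$. In this case $a_i=m_i$ and $B_l=2^{4l}+2^{-l}\sum_i\min(m_i^2,2^{5l})$.

*Equal numbers of observations.* If $m_i=m$, the minimax error is of order $(nm)^{-1/2}+(nm^2)^{-2/5}$. The rate $n^{-1/2}$ is attainable exactly when $m\gtrsim n^{1/8}$, and the rate $N^{-1/2}$ exactly when $m\gtrsim n^{1/3}$. For $k=l_1$ we have $S_k\asymp M^{-4/5}$, and no $k\le J$ gives a smaller order. Hence (5) holds exactly when $m/n^{1/3}\to\infty$.

*Two groups.* Let $\lfloor n^{1/2}\rfloor$ curves have $\lceil n^{3/10}\rceil$ observations each, and let the others have two. By Corollary 3.3, each group alone has minimax mean squared error of order $n^{-4/5}$ over $\mathcal P_4$. For the combined sample, $H_l\lesssim n2^{-l}+n^{4/5}$, so $R_2\asymp n^{-4/5}$ again. However, $A_0\asymp n$ and
$$B_l\asymp2^{4l}+n2^{-l}+\min(n^{1/2}2^{4l},\,n^{11/10}2^{-l}).$$
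This gives $S_0\asymp n^{-9/10}+n^{-22/25}$. Since $M\asymp n^{11/10}$, Corollary 3.3 shows that $R_4\asymp n^{-22/25}$.

*Heavy-tailed numbers of observations.* Let $m_i=\lceil m(n/i)^{1/\rho}\rceil$ with $m\ge2$ and fixed $1<\rho<2$, so that $N\asymp nm$. For $m\le x\le mn^{1/\rho}$, comparison with integrals gives
$$\sum_{i:m_i\ge x}m_i\asymp nm^\rho x^{1-\rho},\qquad\sum_i\min(m_i^2,x^2)\asymp nm^\rho x^{2-\rho}.$$
Thus $B_l\asymp nm^\rho2^{(4-5\rho/2)l}$ for $l_n\le l\le J$. For bounded $m$, substitution in (4) gives the following orders.

| Tail index | $R_2$ | $R_4$ |
|---|---|---|
| $1<\rho<8/5$ | $n^{-4/(3+\rho)}$ | $n^{-1}$ |
| $\rho=8/5$ | $n^{-20/23}$ | $n^{-1}\log n$ |
| $8/5<\rho<2$ | $n^{-4/(3+\rho)}$ | $n^{-8/(5\rho)}$ |

If $\rho<8/5$, the choice $k=l_n$ gives $\Delta\lesssim m^{-3/5}$. The oracle can then be matched however slowly the average number of observations diverges. An equal allocation needs this average to grow faster than $n^{1/3}$.

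## 5. Discussion

Under mean-square smoothness alone, rare narrow spikes in the curves can imitate rare large errors, and a single weighing scheme is the best one can do. Smoothness in fourth mean limits such spikes. The fine-scale variation of the dense curves then becomes representative of the population and can be subtracted from the sparse curves. Balanced designs do not show this distinction.

For integer $\beta$, condition (1) describes the Zygmund class, which is slightly larger than a class with bounded derivatives. This does not affect Theorem 3.1. For $\beta=1$, also bounding the second derivatives of $\gamma$ changes the mean squared error in Theorem 3.2 by at most a factor of order $\log N$, as shown after its proof.

We do not claim that $R_4$ is minimax over Gaussian models alone. Theorem 3.4 also does not cover the local-linear estimator of Yan et al. (2019), which is an indefinite quadratic form; our comparison is with its published bound. Time-varying error variances, and numbers $m_i$ that depend on the curves, remain to be studied.

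## Appendix

### A.1 Regularity conditions

*Sampling and time points*

(C1) The $X_i$ are i.i.d. copies of a jointly measurable process $X$. The $T_{ij}$ are i.i.d., and the $\varepsilon_{ij}$ are i.i.d. copies of $\varepsilon$. The three families are independent.

(C2) The density of the times satisfies $f_-\le f\le f_+$ on $[0,1]$, for known constants $0<f_-\le1\le f_+<\infty$.

*Moments*

(C3) $E\varepsilon=0$, $\|\varepsilon\|_4\le L$ and $\sup_t\|X(t)\|_4\le L$.

No smoothness of $f$ is assumed, and the law of $\varepsilon$ is unknown.

### A.2 Proof

Constants do not depend on $q$. Those in the upper bounds of Theorems 3.1 and 3.2 are uniform over $\beta\in[\beta_0,r+1)$, since $\beta$ enters them only through bounded powers of two and geometric series such as $\sum_j2^{-2\beta j}$.

Every curve with $m_i\ge3$ belongs to $\mathcal I$, and so do at least half of those with $m_i=2$. Restricting the sum of a nonnegative function of $m_i$ to $\mathcal I$ therefore loses at most a factor of two. Also $m_i'\ge m_i/2$ on $\mathcal I$.

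For $l\le J$ we have $\sum_ib_{il}\ge\min(Mh_l,h_l^{-4\beta})=h_l^{-4\beta}$. For $l>J$ we have $h_l^{-4\beta}\le B_l\le2h_l^{-4\beta}$. Writing $S_k'=\sum_{l=k+1}^{J+1}B_l^{-1}$, we obtain, for $k,l\le J$,
$$\nu_{il}\le\frac{4b_{il}}{B_l},\qquad ch_J^{4\beta}\le S_k'\le S_k\le CS_k',\qquad b_{il_i}\asymp m_i^2h_{l_i}\asymp m_i^{8\beta/(4\beta+1)}. \tag{A1}$$

Let $\mathcal F$ be generated by the pilot times. Put $G_I=\int\psi_I\psi_I^\top f$, and define $K_l$ as $\widehat K_l$ with $G_I$ in place of $\widehat G_I$. Then $K_l$ is the kernel of the orthogonal projection $\Pi_l$ in $L^2(f)$ onto piecewise polynomials of degree at most $2r$.

Write $s\sim t$ when $s$ and $t$ share a cell, and set $\eta_l^2=\min\{1,q/(Nh_l)\}$. The eigenvalues of $G_I$ lie in $[f_-,f_+]$, so clipping cannot increase the Frobenius distance to $G_I$. Since $E|\psi_I(T)|^4\le C/h_l$, we have $E\|\widehat G_I-G_I\|_F^2\le C\eta_l^2$. Hence
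$$|K_l(s,t)|+|\widehat K_l(s,t)|\le\frac C{h_l}1\{s\sim t\},\qquad\|\widehat K_l(s,t)-K_l(s,t)\|_2\le\frac{C\eta_l}{h_l}1\{s\sim t\}. \tag{A2}$$

For $i\in\mathcal I$, let $\bar e_i$ be the average of $\varepsilon_{ij}^2-\sigma^2$ over the remaining observations, and put
$$U_{il}=D_{il}-\sigma^2F_{il},\qquad g_l=E(F_{il}\mid\mathcal F),\qquad\theta_{il}=E(U_{il}\mid X_i,\mathcal F).$$

**Lemma A.1:** *The following hold on $\mathcal P_p$, $p=2,4$.*

*(a) $g_l\ge f_-/f_+$, $\|g_l-1\|_2\le C\eta_l$ and $E(F_{il}-g_l)^2\le Cq/(m_i^2h_l)$.*

*(b) $\theta_{il}=\theta_{il}^0+\theta_{il}^1$, where each part is a function of $X_i$ and the pilot times, the same function for all $i$, and*
$$\|\theta_{il}^0\|_{p/2}\le Ch_l^{2\beta},\qquad\|\theta_{il}^1\|_{p/2}\le C(qh_l/N)^{1/2}.$$

*(c) $E(U_{il}-\theta_{il})^2\le C/\min(m_i,m_i^2h_l)$. If $p=4$, then also $E(U_{il}-\theta_{il}-\bar e_i)^2\le Cq/b_{il}$.*

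**Proof:** We use the decomposition of Hoeffding (1948), conditionally on $X_i$ and $\mathcal F$. A U-statistic of order two in $m'$ variables $Z_j$, with kernel $\varphi$, mean $\theta$ and first projection $\varphi_1$, equals
$$\theta+\frac2{m'}\sum_j\{\varphi_1(Z_j)-\theta\}$$
plus a remainder with second moment at most $2E\varphi^2/\{m'(m'-1)\}$. By (A2) and (C3), the remainders for $F_{il}$ and $U_{il}$ have second moment at most $C/(m_i^2h_l)$.

(a) We have $\widehat G_I^{-1}\succeq(f_-/f_+)G_I^{-1}$ and $\int K_l(s,t)f(t)\,dt=1$, which give the lower bound on $g_l$. By (A2), the first projection $\int\widehat K_l(T,t)f(t)\,dt$ is within $C\eta_l$ of one in $L^2$. The other two claims follow because $\eta_l^2/m_i\le q/(m_i^2h_l)$.

(b) Let $[0,1]=I_0\supset\dots\supset I_l$ be nested cells. By (1), the polynomial $X_{I_j}-X_{I_{j-1}}$ has $L^p$ norm at most $Ch_j^\beta$ on $I_j$. Markov's inequality for polynomials extends to $L^p$-valued polynomials by duality, and bounds its derivative there by $Ch_j^{\beta-1}$. The derivative of $X_{I_0}$ is bounded by $C$. With $\kappa=\min(\beta,1/2)$, it follows that
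$$\|X(s)-X(t)\|_p\le Ch_l^\beta+Ch_l\sum_{j\le l}h_j^{\beta-1}\le Ch_l^\kappa\qquad(s\sim t).$$
Now
$$\theta_{il}=\frac12\iint\{X_i(s)-X_i(t)\}^2\widehat K_l(s,t)f(s)f(t)\,ds\,dt .$$
With $K_l$ in place of $\widehat K_l$, this equals $\int(X_i-\Pi_lX_i)^2f$. Its $L^{p/2}$ norm is at most $L^2h_l^{2\beta}$, by (1) and the best approximation property of $\Pi_l$.

By independence, (A2) and Minkowski's inequality, the part due to $\widehat K_l-K_l$ has norm at most $Ch_l^{2\kappa}\eta_l$. If $\beta\le1/2$, include this part in $\theta^0_{il}$ and set $\theta^1_{il}=0$. If $\beta>1/2$, call it $\theta^1_{il}$.

(c) At an observation with time $s$ and error $\varepsilon$,
$$2\varphi_1(s,\varepsilon)=\int\big[\{\varepsilon+X(s)-X(t)\}^2-\sigma^2\big]\widehat K_l(s,t)f(t)\,dt .$$
Its $L^2$ norm is bounded, which proves the first claim.

Let $p=4$, and let $I$ be the cell containing $s$. Replacing $\widehat K_l$ by $K_l$ changes the integral by at most $C\eta_l$ in $L^2$. Then replacing $X(t)$ by $X_I(t)$ changes it by at most $Ch_l^\beta$, by Hölder's inequality. The square bracket is now a polynomial in $t$ of degree at most $2r$, which $K_l$ reproduces. The integral thus becomes $\{\varepsilon+X(s)-X_I(s)\}^2-\sigma^2$, and
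$$\|2\varphi_1-(\varepsilon^2-\sigma^2)\|_2\le C(h_l^\beta+\eta_l).$$
Consequently
$$E(U_{il}-\theta_{il}-\bar e_i)^2\le C\Big(\frac{h_l^{2\beta}+\eta_l^2}{m_i}+\frac1{m_i^2h_l}\Big)\le\frac{Cq}{b_{il}},$$
where we used $h_l^{2\beta}/m_i\le h_l^{4\beta}+m_i^{-2}$. ∎

**Lemma A.2:** *Let $\mathcal L$ be given by (3), with $A_k>0$. Put $\Lambda=\sum_i\omega_i\bar e_i$ and $V=\sum_i\omega_i^2/b_{il_i}+S_k$. On $\mathcal P_4$,*
$$E\{\mathcal L(U)-\Lambda\}^2\le Cq(V+h_k/N),\qquad E\{\mathcal L(F)-g_J\}^2\le CqV .$$

**Proof:** Consider an array $\xi$ whose rows are independent and centred given $\mathcal F$, with $E\xi_{il}^2\le1/b_{il}$. Since $b_{i,l-1}\ge2^{-4\beta}b_{il}$ and $W_l\le1$, (A1) gives
$$E\mathcal L(\xi)^2\le2\sum_i\frac{\omega_i^2}{b_{il_i}}+C\sum_i\Big(\sum_{l=k+1}^J\frac{b_{il}^{1/2}}{B_l}\Big)^2 .$$
Split the inner sum at $l_i$ and square the two parts separately. We have
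$$(b_{il}b_{il'})^{1/2}=\begin{cases}2^{-2\beta(l'-l)}b_{il'},&l\le l'\le l_i,\\ 2^{-(l'-l)/2}b_{il},&l_i<l\le l'.\end{cases}$$
After summation over $i$, the pair $(l,l')$ contributes at most $2^{-2\beta(l'-l)}/B_l+2^{-(l'-l)/2}/B_{l'}$. Summing over pairs gives
$$E\mathcal L(\xi)^2\le CV. \tag{A3}$$

The functional (3) has two exact properties. If $x_{il}=x_i$, then $\mathcal L(x)=\sum_i\omega_ix_i$. If $x_{il}=x_l$, then telescoping gives $\mathcal L(x)=x_J$. The claim for $F$ now follows from (A3) and Lemma A.1(a).

For $U$, put $t_l=E(\theta_{il}^0\mid\mathcal F)$, which does not depend on $i$, and $\xi_{il}=U_{il}-\bar e_i-t_l-\theta^1_{il}$. Then
$$\mathcal L(U)-\Lambda=t_J+\mathcal L(\xi)+\mathcal L(\theta^1).$$
By (A1), $Et_J^2\le Ch_J^{4\beta}\le CS_k$. By Lemma A.1(b,c), the array $\xi/\sqrt{Cq}$ satisfies the assumptions of (A3). Finally, $\mathcal L$ uses only levels $l\ge k$, and its coefficients at each level have absolute sum at most three. Hence
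$$\|\mathcal L(\theta^1)\|_2\le C\sum_{l\ge k}(qh_l/N)^{1/2}\le C(qh_k/N)^{1/2}.\qquad∎$$

For the lower bounds we use $f=1$. It suffices to verify (1) and (C3) with some constant in place of $L$, because $X$ and $\varepsilon$ can then be multiplied by a small fixed factor. We also use Le Cam's two-point bound: if two laws of the data are within total variation distance $1/2$ and their values of $\sigma^2$ differ by $\delta$, then every estimator has mean absolute error at least $\delta/4$ under one of them.

The next construction exchanges error variance for rough signal, as Shen et al. (2020) did for one curve. Here the exchange takes place at all levels at once, and random amplitudes hide it from the dense curves.

Let $Z_l$ be independent centred stationary Gaussian processes with covariance $e^{-(s-t)^2}$. Independently, let $\zeta_l$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. Take $d_0,\dots,d_{J+1}\ge0$ and $0<\delta\le1$ such that
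$$\sum_ld_l\le1,\qquad\delta^2\sum_ld_l^2B_l\le1. \tag{A4}$$
For $0\le\vartheta\le\delta$, let the errors be normal with variance $1+\vartheta$, and let
$$X(t)=\sum_{l=0}^{J+1}\{(2+\zeta_l)h_l^{2\beta}-\vartheta d_l\}^{1/2}Z_l(t/h_l). \tag{A5}$$
By (A4), each expression in braces lies in $[0,3h_l^{2\beta}]$.

On an interval $I$, approximate the terms with $h_l\ge|I|$ by their Taylor polynomials of degree $r$, and the others by zero. Since $\beta<r+1$, the $L^4$ error is at most
$$C\sum_lh_l^\beta\min\{1,(|I|/h_l)^{r+1}\}\le C|I|^\beta .$$
The fourth moments are bounded too, so these models lie in $\mathcal P_4$ after rescaling.

**Lemma A.3:** *Put $u_i=1-\sum_{l>l_i}d_l$. The data from (A5) form a marginal of an experiment whose Fisher information for $\vartheta$ is at most*
$$\frac12\sum_im_iu_i^2+C\sum_ld_l^2B_l. \tag{A6}$$
*They also form a marginal of one whose information is at most*
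$$C\sum_ia_iu_i^2+C\sum_ld_l^2B_l. \tag{A7}$$
*In both experiments the root density is absolutely continuous in $\vartheta$, and the score has mean zero.*

**Proof:** For curve $i$, choose numbers $e_{il}\ge0$ and adjoin to its data the variables
$$z_{il}=\zeta_{il}-\vartheta(d_l-e_{il})h_l^{-2\beta}.$$
These form a location family with information $\pi^2\sum_l(d_l-e_{il})^2h_l^{-4\beta}$. Given them and the times, the responses are centred normal with covariance
$$\Sigma_\vartheta=(1+\vartheta)\mathrm{Id}+\sum_l\{(2+z_{il})h_l^{2\beta}-\vartheta e_{il}\}\Gamma_l,\qquad(\Gamma_l)_{jj'}=e^{-(T_{ij}-T_{ij'})^2/h_l^2}.$$
On the support of the $z_{il}$ we have $\Sigma_\vartheta\succeq\mathrm{Id}$. The stated regularity follows, since the root density of $\zeta_l$ is Lipschitz on $\mathbb R$.

The conditional information is $\frac12\operatorname{tr}\{(\Sigma_\vartheta^{-1}\dot\Sigma)^2\}\le\frac12\|\dot\Sigma\|_F^2$, where $\dot\Sigma=\mathrm{Id}-\sum_le_{il}\Gamma_l$. Separating diagonal and off-diagonal entries gives
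$$E\|\dot\Sigma\|_F^2\le m_i\Big(1-\sum_le_{il}\Big)^2+Cm_i^2\sum_{l,l'}e_{il}e_{il'}\min(h_l,h_{l'}).$$
Since $\min(h_l,h_{l'})=2^{-|l-l'|/2}(h_lh_{l'})^{1/2}$, the double sum is at most $C\sum_le_{il}^2h_l$. The information in curve $i$ is therefore at most
$$\frac{m_i}2\Big(1-\sum_le_{il}\Big)^2+C\sum_l\big\{(d_l-e_{il})^2h_l^{-4\beta}+e_{il}^2m_i^2h_l\big\}.$$

With $e_{il}=d_l1\{l>l_i\}$, this equals $m_iu_i^2/2+C\sum_ld_l^2b_{il}$. Summing over $i$ proves (A6), and also (A7) when $\beta\ge1/4$.

When $\beta<1/4$, change $e_{il_i}$ to $u_i$. The first term then vanishes, and by (A1) the rest is at most $Ca_iu_i^2+C\sum_ld_l^2b_{il}$. ∎

**Proof of Theorem 3.1:** For the weighted estimator, Lemma A.1(b,c), conditional independence and $H_l\le N$ give
$$E|\mathcal L(U)|\le C(h_l^{2\beta}+H_l^{-1/2}).$$
Lemma A.1(a) and Chebyshev's inequality show that the second case of (2) has probability at most $\min(1,C/H_l)\le CH_l^{-1/2}$. In that case the error is at most $L^2$. Otherwise the error is $\mathcal L(U)/\mathcal L(F)$, with the denominator bounded below. This proves the upper bound.

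For the lower bound, take the first $l$ with $h_l^{4\beta}\le1/H_l$. It exists, and $l\ge1$ because $H_0=N>1$. Evaluating (4) at $l-1$ gives
$$R_2\le2h_{l-1}^{4\beta}\le C\min(h_l^{4\beta},1/H_l). \tag{A8}$$
Put $h=h_l$ and $\tau=\min\{h^{4\beta},1/(8H_l)\}$. Fix an infinitely differentiable $\phi$ supported in $[-1/2,1/2]$ with $\int\phi^2=1$. Let $(y_v)$ be a Poisson process on $\mathbb R$ of intensity $\tau/h$, marked by independent random signs $s_v$. Set
$$X^*(t)=\tau^{-1/4}\sum_vs_v\phi\{(t-y_v)/h\}.$$
This stationary process has mean zero, variance $\tau^{1/2}$ and fourth moment $\int\phi^4+3\tau$. Its $j$th derivative has $L^2$ norm at most $C\tau^{1/4}h^{-j}\le Ch^{\beta-j}$ for $j\le r+1$. Taylor approximation when $|I|\le h$, and approximation by zero otherwise, give (1) with $p=2$. If $\beta=1$, the second derivatives of its covariance are at most $C\tau^{1/2}h^{-2}\le C$.

Compare two models. In the first, $X=X^*$ and $\varepsilon$ is standard normal. In the second, $X=0$ and $\varepsilon$ is a standard normal variable plus an independent copy of $X^*(0)$. Their error variances differ by $\tau^{1/2}$.

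Couple the models by using the same times and normal variables. For one curve, let $I_j$ be the interval of length $h$ centred at $T_{ij}$, and let $O_j=I_j\cap\bigcup_{j'<j}I_{j'}$. Recompute $X^*(T_{ij})$ after replacing the marked Poisson points in $O_j$ by a fresh independent copy. The sets $I_j\setminus O_j$ are disjoint. Given the times, the recomputed values are therefore i.i.d. copies of $X^*(0)$, as the second model requires.

The $j$th value changes with probability at most
$$2(\tau/h)E|O_j|\le2\tau\min(1,2m_ih).$$
The total variation distance for the whole sample is thus at most $4\tau H_l\le1/2$. The two-point bound and (A8) complete the proof. ∎

**Proof of Theorem 3.2:** By (A1) and the choice of $\omega_i$, we have $E\Lambda^2\le C/A_k$ and $V\le C/A_k+S_k$. Also $A_k\le N$. Lemma A.2 then gives $E\mathcal L(U)^2\le CR_4$. With Chebyshev's inequality, it also shows that the second case of (2) has probability at most $CR_4$. The upper bound follows.

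For the lower bound, suppose first that some $k\le J$ satisfies $1/A_k\le S_k$, and take the largest such $k$. Then
$$R_4\le2\min(S_k,1/A_{k+1}),$$
where $A_{J+1}=0$. Choose $d_l=1/(B_lS_k')$ for $k<l\le J+1$, and $d_l=0$ otherwise. Then $\sum_ld_l=1$, $\sum_ld_l^2B_l=1/S_k'$, and $u_i=0$ whenever $l_i\le k$. By (A7) and (A1), the information is at most
$$C(A_{k+1}+1/S_k)\le C/R_4 .$$
If there is no such $k$, then $R_4\le2/A_0$, and the choice $d=0$ gives the same information bound.

Since $R_4\le C$, the value $\delta=cR_4^{1/2}$ satisfies (A4) for small $c$. Let $p_\vartheta$ be the density in Lemma A.3. The total variation distance between $\vartheta=0$ and $\vartheta=\delta$ is at most
$$\|\sqrt{p_\delta}-\sqrt{p_0}\|_{L^2}\le\int_0^\delta\|\partial_\vartheta\sqrt{p_\vartheta}\|_{L^2}\,d\vartheta\le C\delta R_4^{-1/2}\le\frac12$$
if $c$ is small enough. The two-point bound finishes the proof. ∎

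For $\beta=1$, one may keep in (A5) only the level $k<l\le J+1$ with the smallest $B_l$, and take $d_l=1$. The covariance then has bounded second derivatives. The same argument, using (A6), gives the lower bound with $S_k$ replaced by the largest term of $S_k'$. Since $J\le2\log_2N$, this proves the assertion in Section 5.

**Proof of Corollary 3.3:** The first inequality follows from $A_k\le N$ and (A1). The second follows from Theorems 3.1 and 3.2 and the inclusion $\mathcal P_4\subset\mathcal P_2$. For comparable $m_i$, take $l=J$ in the definition of $R_2$. ∎

**Proof of Theorem 3.4:** Take $l$ as in (A8), $h=h_l$ and standard normal errors. Compare $X=0$ with $X(t)=h^\beta Z_0(t/h)$.

Let $\Gamma$ be the block diagonal correlation matrix of the second process at the observation times, and let $\Theta$ be the positive part of $\mathrm{Id}-\Gamma$. The $i$th block of $\Theta$ has squared Frobenius norm at most $m_i$, because $\Gamma\succeq0$. This squared norm is also at most that of the corresponding block of $\mathrm{Id}-\Gamma$, whose expectation is at most $2m_i^2h$. Hence $\|\Theta\|_F^2\le4H_l$ with probability at least $1/2$.

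Condition on times in this event. Under the first model the risk is $(\operatorname{tr}Q-1)^2+2\|Q\|_F^2$. This is at least $c\min(h^{4\beta},1/H_l)$ unless
$$|\operatorname{tr}Q-1|\le h^{2\beta}/8\quad\text{and}\quad\|Q\|_F\le H_l^{-1/2}/8 .$$
In that case, $Q\succeq0$ gives
$$\operatorname{tr}(Q\Gamma)\ge\operatorname{tr}Q-\|Q\|_F\|\Theta\|_F\ge5/8 .$$
The bias under the second model is then $\operatorname{tr}Q-1+h^{2\beta}\operatorname{tr}(Q\Gamma)\ge h^{2\beta}/2$. By (A8), the sum of the two unconditional risks is at least $cR_2$. ∎

**Proof of Theorem 3.5:** Suppose that (5) holds, and let $k$ be its minimiser. By (A1) and $M\le N^2$,
$$NS_k\ge cN^{(1-4\beta)/(4\beta+1)}.$$
Hence $\beta>1/4$, so that $a_i=m_i$, $A_k/N\to1$ and $Nh_J\to\infty$. Also $B_{k+1}\le Nh_{k+1}^{-4\beta}$, so $NS_k\to0$ forces $k\to\infty$.

For $l_i\ge k$ we have $m_i/b_{il_i}\le Ch_k^{(4\beta-1)/2}$. Thus, whatever the value of $q$,
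$$NV\le Ch_k^{(4\beta-1)/2}+NS_k\to0 .$$
Let $q\to\infty$ so slowly that $q(NV+h_k)\to0$ and $\eta_J\to0$. By Lemmas A.1(a) and A.2, uniformly on $\mathcal P_4$,
$$E\{\mathcal L(U)-\Lambda\}^2=o(1/N),\qquad E\{\mathcal L(F)-1\}^2=o(1),$$
and the second case of (2) has probability $o(1/N)$. In the first case,
$$\widehat\sigma_C^2-\sigma^2-\Lambda=\frac{\mathcal L(U)-\Lambda+\Lambda\{1-\mathcal L(F)\}}{\mathcal L(F)}.$$
The variable $\Lambda$ is independent of the times, and $E\Lambda^2\le C/N$. It follows that $E(\widehat\sigma_C^2-\sigma^2-\Lambda)^2=o(1/N)$.

Both $\Lambda$ and $\widetilde\sigma^2-\sigma^2$ are averages of the $\varepsilon_{ij}^2-\sigma^2$ with coefficients summing to one. Their difference has variance
$$\operatorname{var}(\varepsilon^2)\Big(\sum_{i\in\mathcal I}\frac{\omega_i^2}{m_i'}-\frac1N\Big)\le C\Big\{\frac{N+2N/q}{(A_k-2N/q)^2}-\frac1N\Big\}=o(1/N).$$
Here we used $m_i^2/m_i'\le m_i+2(m_i-m_i')$. This proves sufficiency. The normal limit follows from the central limit theorem for $\widetilde\sigma^2$.

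Conversely, suppose that $\Delta\ge2\alpha$ along a subsequence, where $0<\alpha<1$. Let $k$ be the smallest index with $\sum_{i:l_i\le k}m_i\ge\alpha N$. Then $k\le J$ and $NS_k\ge\alpha$. For $0<v\le1$, use (A5) with
$$d_l=\frac{v\,1\{l>k\}}{B_lS_k'},\qquad\delta=\min\{(S_k')^{1/2}/v,\ N^{-1/4}\}.$$
Condition (A4) holds, and $u_i=1-v$ whenever $l_i\le k$.

Give $\vartheta$ the prior density $(2/\delta)\sin^2(\pi\vartheta/\delta)$ on $[0,\delta]$, whose information is $4\pi^2/\delta^2$. The van Trees inequality (Gill & Levit, 1995) applies under the regularity in Lemma A.3. It bounds the Bayes mean squared error from below by the reciprocal of the prior information plus the average Fisher information. By (A6), for some $C_1\ge1$, this sum is at most
$$\frac N2(1-v\alpha)+\frac{C_1v^2N}{\alpha}+4\pi^2N^{1/2}.$$
For $v=\alpha^2/(4C_1)$, this equals $(N/2)\{1-v\alpha/2+o(1)\}$.

Along the subsequence, every estimator therefore has $\liminf N\sup_\vartheta E(\check\sigma^2-\sigma^2)^2>2$. On the other hand,
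$$NE(\widetilde\sigma^2-\sigma^2)^2=2(1+\vartheta)^2\to2$$
uniformly in $\vartheta\le\delta$. So no estimator is uniformly within $o(N^{-1/2})$ of the oracle in $L^2$. Rescaling the models multiplies both risks by the same constant. ∎

**Proof of Corollary 3.6:** (a) For the grid points $\beta_j=\beta_0+j/\log N<r+1$, form the closed intervals with centres $\widehat\sigma_C^2(\beta_j)$ and radii $xR_4(\beta_j)^{1/2}$. Intersect them in increasing order of $j$. Let $\check\sigma^2$ be the midpoint of the last nonempty intersection.

The classes decrease as $\beta$ increases. By Theorem 3.2 and Chebyshev's inequality, all intervals with $\beta_j\le\beta$ contain $\sigma^2$, except with probability $Cx^{-2}\log N$. On this event $|\check\sigma^2-\sigma^2|\le2xR_4(\beta')^{1/2}$, where $\beta'$ is the largest grid point not exceeding $\beta$.

Passing from $\beta$ to $\beta'$ does not decrease $J$ or any $l_i$. It changes each $a_i$, and each $B_l$ with $l\le2\log_2N+1$, by a bounded factor. By (A1), $R_4(\beta')\le CR_4(\beta)$.

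(b) The statistic $n^{-1}\sum_iY_{i1}^2$ estimates $\sigma^2+\sum_j\lambda_j$ with mean squared error at most $C/n$. Subtracting $\widehat\sigma_C^2$ gives the upper bound.

Let $R^*$ be the minimax risk for $\sum_j\lambda_j$. The models (A5) have $\mu=0$ and $f=1$, so the reverse subtraction gives $cR_4\le2R^*+C/n$. Finally, apply the two-point bound to constant Gaussian curves with variances $1$ and $1+cn^{-1/2}$. This gives $R^*\ge c/n$, and hence $R^*\ge c(n^{-1}+R_4)$. ∎
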